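# The Limiting Power and the Blind Window of the Resistance Distance in a Growing Stochastic Blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A growing network can be monitored through the distance between consecutive snapshots. Wills and Meyer used the renormalized resistance distance to test whether a vertex that joins a balanced two-community stochastic blockmodel brings a cross-community edge. Their guarantee requires $q=o(p/n)$, where $p$ and $q$ are the edge probabilities within and between communities, and they suggested that this condition is optimal.

We compute the best limiting power of this distance, assuming $np\gg\log n$, $\limsup p<1$ and $n^{-2}\ll q\ll p$. In their range $p=O(n^{-1/2})$, the distance separates the two hypotheses whenever $q\ll(p/n)^{3/4}$. For $(p/n)^{3/4}\ll q\ll(p/n)^{1/2}$ it is blind: no test that rejects on a bounded number of intervals is asymptotically better than guessing. This holds even if the intervals and the renormalization parameter are chosen with full knowledge of the earlier snapshot. Above this window the power returns.

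In the same range of $p$, and with the standard renormalization, correcting for the degree of the new vertex moves the lower edge of the window to $p/\sqrt n$ and no further. Both bounds are attained by explicit tests that use neither $p$, nor $q$, nor the communities.

## 1 Introduction

A distance between graphs turns a dynamic network into a numerical time series, in which a structural change should appear as an unusually large value. This spares the analyst from fitting a model to each snapshot. Ordinary growth also moves the distance, however, so one needs to know which changes remain visible.

Monnig and Meyer [10] introduced a distance that compares the effective resistances of two graphs. Wills and Meyer [16] extended it to graphs of different sizes and applied it to a blockmodel with edge probabilities $p$ within and $q$ between two communities. A vertex is added, and one must decide whether it has a neighbor in the opposite community. Their theorem gives a test of asymptotic power one when $\log n/n\ll p=O(n^{-1/2})$ and $n^{-2}\ll q\ll p/n$. On the basis of simulations they suggest that these hypotheses are probably optimal, and that the null and alternative distributions overlap for $q\gg p/n$. They also ask for an explicit rejection threshold. We know of no later result that widens this range for the distance or bounds its power.

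More is known about a single snapshot. In a well-connected graph the resistance between two vertices is close to the sum of their inverse degrees [9, 13]. Boumal and Cheng [2] obtained the second-order expansion of the Kirchhoff index of an Erdős–Rényi graph. For hitting times in blockmodels, Löwe and Terveer [8] proved limit theorems, and Ottolini [12] found the community-dependent correction for fixed $p$ and $q$. Tyloo [15] followed the Kirchhoff index as vertices arrive with a small number of edges. Tests for a change of community labels, a different problem, are studied in [5].

Our main contribution is a formula for the best limiting power of the distance, among tests that reject on a bounded number of intervals. It holds for $np\gg\log n$, $\limsup p<1$ and $n^{-2}\ll q\ll p$. The table summarizes the consequences for $p=O(n^{-1/2})$, in terms of the degree $a=np/2$ and the number $k\asymp n^2q$ of cross-community edges.

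| Test | Power tends to one if | No better than guessing if |
|---|---|---|
| Wills and Meyer [16] | $k\ll a$ | no bound proved |
| Distance alone (Theorems 1 and 2) | $k\ll\sqrt n\,a^{3/4}$ or $k\gg n\sqrt a$ | $\sqrt n\,a^{3/4}\ll k\ll n\sqrt a$ |
| Standard distance and degree of the new vertex (Theorems 1 and 3) | $k\ll\sqrt n\,a$ or $k\gg n\sqrt a$ | $\sqrt n\,a\ll k\ll n\sqrt a$ |

At polylogarithmic degree, the distance therefore sees one new cross-community edge among about $\sqrt n$ existing ones. The earlier guarantee covered polylogarithmically many.

Sections 2 to 4 define the distance, the model and the tests. Section 5 states the results, Section 6 compares them with the simulations of [16], and Section 7 discusses their scope. All proofs are in Appendix C.

## 2 Preliminaries and Notation

Graphs are undirected and unweighted. We write $d_u$ for the degree of $u$, $e_u$ for a coordinate vector, $\mathbf 1$ for the all-ones vector and $\mathbf 1_N$ for the indicator of a set $N$. The norm $\|\cdot\|$ is the Euclidean or the operator norm.

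The standard normal distribution function is $\Phi$. A level $\varepsilon\in(0,1)$ is fixed throughout, and $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$. Appendices A and B collect the asymptotic conventions and the main symbols.

### 2.1 Effective Resistance

Let $L$ be the combinatorial Laplacian of a connected graph, and let $\Gamma=L^\dagger$ be its pseudoinverse. The effective resistance [7] between $u$ and $v$ is
$$R_{uv}=(e_u-e_v)^\top\Gamma(e_u-e_v).$$
In a disconnected graph it is computed within each component, and it is infinite between components.

## 3 Resistance Metrics

**Definition 1 (Renormalized resistance distance [16]).** For $\beta>0$ let $f_\beta(t)=t/(t+\beta)$, with $f_\beta(\infty)=1$. Pad two graphs $G$ and $G'$ with isolated vertices until their vertex sets agree, and let $R$ and $R'$ be their effective resistances. Then
$$\operatorname{RD}_\beta(G,G')=\sum_{u<v}\bigl|f_\beta(R_{uv})-f_\beta(R'_{uv})\bigr|.$$

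We call $\beta=1$, the value used in [16], the standard renormalization.

## 4 Graph Models

**Definition 2 (Growing blockmodel [16]).** The graph $G_{n+1}$ has vertex set $[n+1]$, split into two communities by parity. Edges are independent, with probability $p=p_n$ within a community and $q=q_n$ between communities. The earlier snapshot $G_n$ is the subgraph induced by $[n]$. We put
$$D_n^\beta=\operatorname{RD}_\beta(G_n,G_{n+1}),\qquad D_n=D_n^1 .$$

Our standing assumption, which is implied by the hypotheses of [16], is
$$np/\log n\to\infty,\qquad \limsup p<1,\qquad n^2q\to\infty,\qquad q/p\to0. \tag{A}$$
We set $a=np/2$ and $b=nq/2$.

Let $x=n+1$ be the new vertex. Let $C_1\subset[n]$ be the rest of its community and $C_2=[n]\setminus C_1$, with sizes $n_1,n_2=n/2+O(1)$. Let $N$ be the set of neighbors of $x$, and put
$$X=|N\cap C_1|,\qquad J=|N\cap C_2|,\qquad \Delta=X+J.$$
We test $H_0:J=0$ against $H_1:J\ge1$. The laws conditioned on these events are $\mathbb P_0$ and $\mathbb P_1$. A test has *asymptotic level* $\varepsilon$ if it rejects with $\mathbb P_0$-probability at most $\varepsilon+o(1)$. Its *power* is its $\mathbb P_1$-probability of rejecting.

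**Definition 3 (Interval test).** An interval test rejects when $D_n^\beta\in B$, where $B$ is a union of at most $\ell$ intervals and $\ell$ does not depend on $n$. Both $\beta$ and $B$ may be arbitrary functions of $G_n$, $p$, $q$ and the communities.

**Remark 1.** This class contains all one-sided and two-sided threshold tests, after any centering and scaling computed from $G_n$. In particular it contains the test of [16], which thresholds
$$Z_n=\frac{16m^2}{n^4}(D_n-n),$$
where $m$ is the number of edges of $G_n$. The bound on $\ell$ excludes tests that try to decode $N$ from the exact digits of the distance.

## 5 Main Results

### 5.1 Informal Presentation of the Results

The following calculation is heuristic and is not used in the proofs. With $k\approx nb/2$ cross-community edges, $R_{uv}$ is roughly $1/d_u+1/d_v$, plus $1/k$ if $u$ and $v$ lie in different communities.

An extra edge at $x$ lowers two inverse degrees by about $1/a^2$, and each of them appears in $n$ pairs. It therefore adds $2n/a^2$ to $D_n$. If the edge crosses the cut, it also lowers $1/k$ by about $1/k^2$ in $n^2/4$ pairs, which adds a further $1/b^2$.

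The main noise comes from $X$, whose standard deviation is about $\sqrt{a(1-p)}$. The noise level, and the ratio of the effect of one cross-community edge to it, should thus be
$$\sigma=\frac{2n\sqrt{1-p}}{a^{3/2}},\qquad 
\tau=\frac1\sigma\Bigl(\frac{2n}{a^2}+\frac1{b^2}\Bigr)=\frac{1+p^2/(2nq^2)}{\sqrt{np(1-p)/2}}. \tag{1}$$
The analysis in [16] allows every pair to change by $O(1/a^2)$ under $H_0$. It thereby compares the signal with $n^2/a^2$, which is much larger than $\sigma$.

### 5.2 The Power of the Distance

For $t>0$ define
$$\pi_n(t)=\mathbb E_1\bigl[\Phi(tJ-z_\varepsilon)\bigr].$$
Under $\mathbb P_1$, the variable $J$ is binomial with parameters $n_2$ and $q$, conditioned to be positive. If $nq\to0$, then $\pi_n(t)=\Phi(t-z_\varepsilon)+o(1)$.

Our tests use two numbers computed from $G_n$: the average degree $d=2m/n$ and the second smallest Laplacian eigenvalue $\lambda$. Put
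$$h(t)=n-\frac nd-\frac2\lambda+\frac{nt}{d^2}-\frac nt .$$
The thresholds below are well defined with high probability. When they are not, the tests accept $H_0$.

**Theorem 1 (An explicit test).** *Assume (A). The test that rejects when*
$$D_n\ \ge\ h\Bigl(d-\frac\lambda2\Bigr)+z_\varepsilon\,\frac{2n\sqrt{1-2d/n}}{d^{3/2}}+\frac1{\sqrt n\,\lambda^2} \tag{2}$$
*has asymptotic level $\varepsilon$ and power $\pi_n(\tau)+o(1)$.*

**Theorem 2 (Matching lower bound).** *Assume (A). Every interval test of asymptotic level $\varepsilon$ has power at most $\pi_n(\tau)+o(1)$.*

Thus neither tuning $\beta$ nor learning the earlier snapshot improves on (2). To read off the transitions, set
$$q_-=\max\bigl\{(p/n)^{3/4},\ p^{3/2}n^{-1/2}\bigr\},\qquad q_+=(p/n)^{1/2},\qquad \theta_n=\frac{q_-}q+\frac q{q_+}.$$

**Corollary 1 (The blind window).** *Assume (A).*

1. *If $\theta_n\to\infty$, the power of (2) tends to one.*
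2. *If $\theta_n=O(1)$, the power of every interval test of asymptotic level $\varepsilon$ has limit superior less than one.*
3. *If $q_-\ll q\ll q_+$, every such test has power at most $\varepsilon+o(1)$.*

We have $q_-\ll q_+$ exactly when $p\to0$, and $q_-=(p/n)^{3/4}$ when $p\le n^{-1/3}$. The power returns above $q_+$ for a simple reason: there $b\gg\sqrt a$, so the degree of $x$ already distinguishes the hypotheses.

The wider range does not require a new statistic.

**Corollary 2.** *Assume (A), $p=O(n^{-1/2})$ and $q\ll(p/n)^{3/4}$. Under both hypotheses,*
$$Z_n=-2p+\frac{4p^2}{n^2q^2}\bigl(J+o_P(1)\bigr).$$
*Hence both error probabilities of the test $Z_n\ge-2p+2p^2/(nq)^2$ tend to zero.*

**Remark 2.** The gap $4p^2/(nq)^2$ diverges exactly when $q\ll p/n$, which explains the condition in [16]. Beyond that point the gap shrinks, so the threshold must depend on $n$, but the two distributions stay separated. The range of $q$ grows by a factor $(n/p)^{1/4}$.

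### 5.3 Correcting for the Degree of the New Vertex

The noise behind Theorem 2 comes from the degree $\Delta$, which is observed and can be subtracted. The next source of noise is the degrees of the neighbors of $x$, and it creates a second barrier. Put
$$\tau^*=\frac{p^2}{2nq^2},\qquad q_*=\max\{p/\sqrt n,\ p^2\}.$$

**Theorem 3.** *Assume (A) and $p\to0$.*

1. *The test that rejects when*
$$D_n\ \ge\ h(\Delta)+(1+2z_\varepsilon)\frac n{d^2}+\frac1{\sqrt n\,\lambda^2} \tag{3}$$
*has asymptotic level $\varepsilon$ and power $\pi_n(\tau^*)+o(1)$. The power tends to one if $q\ll q_*$.*
2. *Suppose also that $q\ll q_+$. In Definition 3 take $\beta=1$, and let $B$ depend on $\Delta$ as well. Every such test of asymptotic level $\varepsilon$ has power at most $\pi_n(\tau^*)+o(1)$. This bound is $\varepsilon+o(1)$ if $q\gg q_*$.*

## 6 Comparison with Earlier Experiments

We report no new simulations. Those displayed in [16] use $p=\log^2n/n$, for which
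$$p/n=\frac{\log^2n}{n^2},\qquad q_-=\frac{\log^{3/2}n}{n^{3/2}},\qquad q_+=\frac{\log n}n .$$
They show separation at $q=\log n/n^2$ and overlap at $q=\log^2n/n^{3/2}$. Both outcomes agree with Corollary 1.

The second value exceeds $p/n$ by a factor $\sqrt n$, but it exceeds $q_-$ only by a factor $\sqrt{\log n}$. It therefore lies just inside the blind window. At an intermediate value such as $q=n^{-7/4}$, Corollary 2 gives asymptotic separation.

The second value also equals $q_*$ and gives $\tau^*=1/2$. The best degree-corrected test of Theorem 3 has limiting power $\Phi(1/2-z_\varepsilon)$ there, which is about $0.13$ at level $0.05$.

## 7 Discussion

The lower bounds concern the distance. They do not apply to tests that inspect the whole graph $G_{n+1}$. Under (A) the communities can be recovered exactly [1, 11], and $J$ can then be counted. The information is lost when the changes in resistance are added into a single number.

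The results also quantify the warning of von Luxburg, Radl and Hein [9] that resistances mostly reflect degrees. For one pair of vertices, the community term $1/k$ falls below the degree terms as soon as $k\gg a$. Taking differences in time and summing over pairs keeps a new cross-community edge visible much longer, up to $k\asymp\sqrt n\,a^{3/4}$ when $p\le n^{-1/3}$.

We do not know the thresholds for tests that correct the distance using a ball of larger fixed radius around $x$. It would be interesting to decide whether, at polylogarithmic degree, all such corrections first fail at $k=n^{1/2+o(1)}$.

## Appendix A. Asymptotic Notation

We write $A\ll B$ for $A/B\to0$, and $A\asymp B$ when $A/B$ is bounded above and below by positive constants. An event holds with high probability (w.h.p.) if its probability tends to one.

For a possibly random $B\ge0$, the notation $A=O_P(B)$ means that $|A|\le YB$ w.h.p. for a tight sequence $Y$. We write $A=o_P(B)$ if $Y$ can be taken to tend to zero in probability. Estimates indexed by vertices, eigenvalues or vectors are uniform, meaning that one $Y$ serves for all indices.

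Unless stated otherwise, every estimate holds under both $\mathbb P_0$ and $\mathbb P_1$. Under $\mathbb P_0$, terms containing the factor $J$ vanish.

## Appendix B. Notation

| Symbol | Meaning |
|---|---|
| $a,\ b$ | $np/2$ and $nq/2$ |
| $d_u,\ d,\ \delta_u$ | degree in $G_n$, average degree, and $d_u-d$ |
| $L,\ \Gamma$ | Laplacian of $G_n$ and its pseudoinverse |
| $\lambda_i,\ \phi_i$ | increasing eigenvalues and orthonormal eigenvectors of $L$, with $\phi_1=\mathbf 1/\sqrt n$ |
| $\lambda,\ \phi$ | $\lambda_2$ and $\phi_2$ |
| $Q,\ \Gamma_0$ | $\sum_{i\ge3}\phi_i\phi_i^\top$ and $\sum_{i\ge3}\lambda_i^{-1}\phi_i\phi_i^\top$ |
| $R,\ R'$ | effective resistances in $G_n$ and $G_{n+1}$ |
| $\nu,\ \Pi$ | $\mathbf 1_N/\Delta$ and $\operatorname{diag}(\mathbf 1_N)-\Delta\nu\nu^\top$ |
| $\xi,\ \zeta$ | $(X-n_1p)/\sqrt{n_1p(1-p)}$ and $d^{-1}\sum_{u\in N}\delta_u$ |

## Appendix C. Proof of the Main Results

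We assume (A) throughout, so that $a\gg\log n$, $b\ll a$ and $nb\to\infty$. No estimate from [16] is used.

Under either hypothesis, $G_n$, $N\cap C_1$ and $N\cap C_2$ are independent, and the first two have their unconditioned laws. Given $J$, the set $N\cap C_2$ is a uniform $J$-subset of $C_2$.

### C.1 Degrees and Eigenvalues in the Stochastic Blockmodel

**Lemma 1.**

1. *The variable $\xi$ is asymptotically standard normal. We have $\mathbb E_1J\le1+n_2q$, and under $\mathbb P_1$ both $J/(1+b)$ and its reciprocal are tight. In particular $J=o_P(a)$, $J=o_P(nb)$ and $\Delta=a(1+o_P(1))$.*
2. *We have $d=a+b+O_P(\sqrt p)$ and, for $i=1,2$,*
$$\sum_{u\in C_i}\delta_u=O_P(\sqrt{na}),\qquad \sum_{u\in C_i}\delta_u^2=n_ia\,(1-p+o_P(1)),\qquad \sum_{u\in C_i}\delta_u^4=O_P(na^2).$$
3. *We have $\zeta=O_P(1)$ and $\sum_{u\in N}\delta_u^2=a^2(1-p+o_P(1))$. If $p\to0$, then $\zeta=\zeta_1+o_P(1)$, where the conditional law of $\zeta_1$ given $(G_n,X,J)$ is at Kolmogorov distance $o_P(1)$ from the standard normal law.*

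*Proof.* (1) The first claim is the binomial central limit theorem. Conditioning on the first neighbor of $x$ in $C_2$ gives the bound on $\mathbb E_1J$, and hence the tightness of $J/(1+b)$. For the reciprocal, pass to subsequences. Use $J\ge1$ if $b$ is bounded, and Chebyshev's inequality if $b\to\infty$.

(2) Let $y_u=d_u-\mathbb Ed_u$, and note that $\mathbb Ed_u=a+b+O(p)$. The variance of $\sum_{C_i}y_u$ is $O(n^2p)$. This gives the estimate for $d$, the uniform bound $\delta_u-y_u=O_P(\sqrt p)$, and the first sum.

Next, $\mathbb Ey_u^2=a(1-p+o(1))$ and $\mathbb Ey_u^4=O(a^2)$. For $u\ne v$, the covariance of $y_u^2$ and $y_v^2$ equals the variance of the squared centered indicator of the edge $uv$, which is at most $p$. The inequalities of Chebyshev and Markov give the other two sums.

(3) Given $(G_n,J)$, the sum of $\delta_u$ over $N\cap C_2$ has mean $O_P(J\sqrt p)$ and variance $O_P(Ja)$, so it is $o_P(a)$. The sum of $\delta_u^2$ over this set has conditional mean $O_P(Ja)=o_P(a^2)$.

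Given $G_n$, the sum of $\delta_u$ over $N\cap C_1$ has mean $O_P(a\sqrt p)$ and variance $O_P(a^2)$. The sum of $\delta_u^2$ over this set has mean $a^2(1-p+o_P(1))$ and variance $O_P(a^3)$. The first two claims follow.

For the last claim we use Höglund's theorem [6]. Let $c_1,\dots,c_r$ have sum zero, and let $S$ be their sum over a uniform subset of size $\omega r$. Then the Kolmogorov distance between $S/(\omega(1-\omega)\sum c_i^2)^{1/2}$ and a standard normal variable is at most an absolute constant times
$$\frac{\sum|c_i|^3}{\sqrt{\omega(1-\omega)}\,(\sum c_i^2)^{3/2}}.$$
Apply this, given $(G_n,X,J)$, to the numbers $\delta_u$, $u\in C_1$, minus their average, with $\omega=X/n_1$. Let $\zeta_1$ be the normalized sum. By part 2 and Hölder's inequality the bound is $O_P(a^{-1/2})$. When $p\to0$, the normalizing factor is $d(1+o_P(1))$, and the centering changes the sum by $O_P(a\sqrt p)=o_P(d)$. ∎

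Let $s$ be the unit vector equal to $\sqrt{n_2/(nn_1)}$ on $C_1$ and to $-\sqrt{n_1/(nn_2)}$ on $C_2$. It is orthogonal to $\mathbf 1$. Its two values differ by $\gamma$, where $\gamma^2=n/(n_1n_2)=(4+o(1))/n$. We choose the sign of $\phi$ so that $\phi^\top s\ge0$.

**Lemma 2.** *For $i\ge3$ we have $\lambda_i=d(1+o_P(1))$. Moreover,*
$$\lambda=2b+O_P(b/a+\sqrt q),\qquad \|\phi-s\|^2=O_P(b/a^2).$$
*In particular $\lambda=2b(1+o_P(1))$, and $G_n$ is connected w.h.p.*

*Proof.* We use the matrix Chernoff bound [14, Theorem 1.1] in the following form. Suppose that a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $2$, has expectation $\mu I$. Then for $0<t<1$ its eigenvalues lie in $[(1-t)\mu,(1+t)\mu]$, except with probability at most $2re^{-t^2\mu/6}$.

Apply this to the Laplacian of each community, on the vectors of sum zero, with $\mu=n_ip$. The Laplacian of the within-community edges then has two zero eigenvalues, and all the others are $a(1+o_P(1))$.

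Let $k_u$ be the number of cross-community edges at $u$. The Laplacian of those edges has norm at most $2\max_uk_u=O_P(b+\log n)=o_P(a)$, by the scalar Chernoff bound. Weyl's inequality proves the first claim.

Let $k$ be the number of cross-community edges of $G_n$, and let $\rho=s^\top Ls=\gamma^2k$. Then $\mathbb E\rho=2b$ and $\operatorname{Var}\rho=O(q)$. At $u\in C_i$, the vector $Ls-\rho s$ equals $\pm\gamma(k_u-k/n_i)$. Therefore
$$\mathbb E\|Ls-\rho s\|^2\le\gamma^2\sum_u\operatorname{Var}k_u\le4b .$$

We finish with the usual Davis–Kahan argument [3]. Write $s=c\phi+y$, where $y=Qs$ and $0\le c\le1$. Since $\|Ls-\rho s\|\ge(\lambda_3-\rho)\|y\|$, we get $\|y\|^2=O_P(b/a^2)$. Finally,
$$\|\phi-s\|^2=2(1-c)\le2\|y\|^2,\qquad 0\le\rho-\lambda=y^\top(L-\lambda I)y=O_P(b/a).$$
The last assertion of the lemma holds because $\sqrt q\ll b$. ∎

From now on we work on the event that $G_n$ is connected and $\Delta\ge2$. Lemma 2 gives
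$$\Gamma=\frac{\phi\phi^\top}\lambda+\Gamma_0,\qquad \Bigl\|\Gamma_0-\frac Qd\Bigr\|=o_P\Bigl(\frac1a\Bigr),\qquad \|\phi\|_\infty^2=O_P\Bigl(\frac1n+\frac b{a^2}\Bigr)=o_P(1). \tag{4}$$

### C.2 Effective Resistances After the Addition of a Vertex

Eliminating $x$ from the network is an instance of Kron reduction [4]. It adds to $L$ the matrix $\Pi$, which is the orthogonal projection onto the vectors that are supported on $N$ and have sum zero.

**Lemma 3.** *Let $\Gamma'=(L+\Pi)^\dagger$, $M=\Gamma-\Gamma'$ and $\alpha=\|\Pi\Gamma\Pi\|$. For $u,v\in[n]$,*
$$R'_{uv}=(e_u-e_v)^\top\Gamma'(e_u-e_v),\qquad R'_{ux}=\frac1\Delta+(e_u-\nu)^\top\Gamma'(e_u-\nu).$$
*Moreover,*
$$M=\Gamma\Pi(I+\Pi\Gamma\Pi)^{-1}\Pi\Gamma,\qquad 0\preceq M\preceq\Gamma\Pi\Gamma\preceq\alpha\Gamma. \tag{5}$$

*Proof.* Inject currents $g$ on $[n]$ and $g_x$ at $x$, and let $V$ and $V_x$ be the potentials. Kirchhoff's equation at $x$ gives $V_x=g_x/\Delta+\nu^\top V$. The remaining equations then read $(L+\Pi)V=g+g_x\nu$. The choices $(g,g_x)=(e_u-e_v,0)$ and $(-e_u,1)$ give the two resistances.

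The formula for $M$ is the Woodbury identity on $\mathbf 1^\perp$, using $\Pi^2=\Pi$. The last inequality holds because $\Gamma^{1/2}\Pi\Gamma^{1/2}$ and $\Pi\Gamma\Pi$ have the same norm. ∎

**Lemma 4.** *We have $\sum_{u\in N}\phi(u)^2=O_P(p)$, and*
$$n\|\Pi\phi\|^2=4J(1+o_P(1))+O_P\Bigl(\frac ba\Bigr),\qquad \sqrt n\,\phi^\top\nu=1+O_P\Bigl(\frac1n+\frac Ja+\frac{\sqrt b}a\Bigr), \tag{6}$$
$$\Bigl\|\Pi\Gamma\Pi-\frac\Pi d\Bigr\|=o_P\Bigl(\frac1a\Bigr)+O_P\Bigl(\frac J{nb}\Bigr),\qquad \alpha=O_P\Bigl(\frac1a+\frac J{nb}\Bigr)=o_P(1). \tag{7}$$
*For distinct $u,v\in[n]$, each of $R_{uv}$, $R'_{uv}$ and $R'_{ux}$ equals*
$$\frac2d+o_P\Bigl(\frac1a\Bigr)+O_P\Bigl(\frac1{nb}\Bigr). \tag{8}$$

*Proof.* Let $\eta=\phi-s$, and let $\eta_N$ be its restriction to $N$. For large $n$, every vertex belongs to $N$ with probability at most $p$, because $\mathbb E_1J/n_2\le1/n_2+q$. The set $N$ is independent of $\eta$, so Markov's inequality gives
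$$\|\eta_N\|^2=O_P(p\|\eta\|^2)=O_P\bigl(b/(na)\bigr).$$
We have $\|\Pi\eta\|\le\|\eta_N\|$ and $|\eta^\top\nu|\le\|\eta_N\|/\sqrt\Delta$. A direct computation gives
$$\sum_{u\in N}s(u)^2=O(\Delta/n),\qquad \|\Pi s\|^2=\gamma^2\frac{XJ}\Delta,\qquad s^\top\nu=\sqrt{\frac{n_2}{nn_1}}-\gamma\frac J\Delta .$$
The first claim and (6) follow. For the cross term in $\|\Pi\phi\|^2$, note that either $J=0$, or $J\ge1\gg b/a$.

Since $\Pi\mathbf 1=0$,
$$\Pi\Gamma\Pi-\Pi/d=(1/\lambda-1/d)\,\Pi\phi\phi^\top\Pi+\Pi(\Gamma_0-Q/d)\Pi .$$
Hence (4) and (6) imply (7).

Finally, let $g\perp\mathbf 1$ have $\ell^1$-norm at most $2$. Then $|\phi^\top g|\le2\|\phi\|_\infty$, and (4) gives
$$g^\top\Gamma g=\|g\|^2/d+o_P(1/a)+O_P\bigl(1/(nb)\bigr).$$
By (5) and (7), the same estimate holds for $\Gamma'$. To obtain (8), take $g=e_u-e_v$, and then $g=e_u-\nu$, for which $\|g\|^2=1\pm1/\Delta$. ∎

### C.3 The Distance $D_n$ Under Both Hypotheses

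Call a term *negligible* if it is
$$O_P\Bigl(\sqrt p\,\frac n{a^2}\Bigr)+o_P\Bigl(\frac n{a^2}+\frac{J+n^{-1/2}}{b^2}\Bigr).$$
We denote any such term by $\mathcal R$. A term is negligible if it is $O_P$ of one of
$$\frac1a,\quad\frac1{ab},\quad\frac1{a\sqrt b},\quad\frac1{nb},\quad\frac1{nb^2},\quad\frac J{ab},\quad\frac J{nb^2}. \tag{9}$$
Indeed, $1/a=(p/2)\,n/a^2$, and the inequality of arithmetic and geometric means gives
$$\frac1{ab}\le n^{-1/4}\Bigl(\frac n{a^2}+\frac{n^{-1/2}}{b^2}\Bigr).$$
The third and fourth quantities in (9) are at most $1/a+1/(ab)$. The last three are immediate, since $b\ll a$.

**Proposition 1.**
$$D_n=h(\Delta)+\frac n{d^2}(1-2\zeta)+\frac J{b^2}+\mathcal R .$$

*Proof.* By Lemma 3, $R'_{uv}\le R_{uv}$. Since $x$ is isolated in the padded graph $G_n$, we have $D_n=D^{\rm old}+D^{\rm new}$, where
$$D^{\rm old}=\sum_{u<v\le n}\frac{R_{uv}-R'_{uv}}{(1+R_{uv})(1+R'_{uv})},\qquad D^{\rm new}=\sum_{u\le n}\frac1{1+R'_{ux}} .$$
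In this proof $\iota$ stands for any term that is $o_P(1)+O_P(p)$. Thus $\iota n/d^2$ is negligible.

*Step 1: the bulk of the spectrum.* As in [2], we expand inverse eigenvalues around the typical degree. For $j=0,1,2$, the sum
$$\sum_{i\ge1}\phi_i(u)^2(\lambda_i-d)^j=\bigl((L-dI)^j\bigr)_{uu}$$
equals $1$, $\delta_u$ and $\delta_u^2+d_u$ respectively. The indices $i=1,2$ contribute at most $d^j(1/n+\phi(u)^2)$ in absolute value. Taylor's formula for $\lambda_i^{-1}$ and $\lambda_i^{-2}$, $i\ge3$, and Lemma 2 therefore give
$$d\,(\Gamma_0)_{uu}=1-\frac{\delta_u}d+(1+o_P(1))\frac{\delta_u^2+d_u}{d^2}+O_P\Bigl(\frac1n+\phi(u)^2\Bigr),$$
$$d^2(\Gamma_0^2)_{uu}=1-\frac{2\delta_u}d+(3+o_P(1))\frac{\delta_u^2+d_u}{d^2}+O_P\Bigl(\frac1n+\phi(u)^2\Bigr).$$

Sum the first line over $[n]$ and the second over $N$. Using $\sum_u\delta_u=0$, the identity $\sum_{u\in N}d_u=d(\Delta+\zeta)$, and Lemmas 1 and 4, we get
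$$\operatorname{tr}\Gamma_0=\frac nd+(2+\iota)\frac n{d^2},\qquad \sum_{u\in N}(\Gamma_0^2)_{uu}=\frac{\Delta-2\zeta+6+\iota}{d^2}. \tag{10}$$

By (6), $\|Q\nu\|^2=1/\Delta-1/n-(\phi^\top\nu)^2=(1+\iota)/\Delta$. Hence $\nu^\top\Gamma_0\nu$ and $\Delta\,\nu^\top\Gamma_0^2\nu$ both equal $(1+\iota)/d^2$. Subtracting the latter from the second sum in (10) gives $\operatorname{tr}(\Pi\Gamma_0^2)$. Since $\Gamma^2=\phi\phi^\top/\lambda^2+\Gamma_0^2$, it follows from (6) that
$$n\operatorname{tr}(\Pi\Gamma^2)=\frac J{b^2}(1+o_P(1))+O_P\Bigl(\frac1{ab}\Bigr)+\frac n{d^2}(\Delta-2\zeta+5+\iota). \tag{11}$$

*Step 2: pairs of old vertices.* The estimate (7) locates the eigenvalues of $(I+\Pi\Gamma\Pi)^{-1}$ on the range of $\Pi$. With (5), it gives
$$R_{uv}-R'_{uv}=\Bigl(1-\frac1d+o_P\Bigl(\frac1a\Bigr)+O_P\Bigl(\frac J{nb}\Bigr)\Bigr)\|\Pi\Gamma(e_u-e_v)\|^2 .$$
By (8), the reciprocal of $(1+R_{uv})(1+R'_{uv})$ is $1-4/d+o_P(1/a)+O_P(1/(nb))$. Also,
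$$\sum_{u<v\le n}(e_u-e_v)(e_u-e_v)^\top=nI-\mathbf 1\mathbf 1^\top. \tag{12}$$
All summands in $D^{\rm old}$ are nonnegative and the estimates are uniform, so
$$D^{\rm old}=\Bigl(1-\frac5d+o_P\Bigl(\frac1a\Bigr)+O_P\Bigl(\frac{1+J}{nb}\Bigr)\Bigr)\,n\operatorname{tr}(\Pi\Gamma^2).$$
Now insert (11). The term $-5\Delta/d$ cancels the constant $5$ up to $o_P(1)$. The error $O_P((1+J)/(ab))$ is negligible by (9). Thus
$$D^{\rm old}=\frac n{d^2}(\Delta-2\zeta)+\frac J{b^2}+\mathcal R. \tag{13}$$

*Step 3: pairs containing $x$.* The identity $1/(1+t)=1-t+t^2/(1+t)$, together with (8) and (9), gives
$$D^{\rm new}=n-\sum_uR'_{ux}+\frac{4n}{d^2}+\mathcal R .$$
Since $\Gamma'\mathbf 1=0$, Lemma 3 gives
$$\sum_uR'_{ux}=\frac n\Delta+\operatorname{tr}\Gamma+n\nu^\top\Gamma\nu-\operatorname{tr}M-n\nu^\top M\nu .$$
By Step 1, (6) and (9),
$$\operatorname{tr}\Gamma=\frac1\lambda+\frac nd+\frac{2n}{d^2}+\mathcal R,\qquad n\nu^\top\Gamma\nu=\frac1\lambda+\frac n{d^2}+\mathcal R .$$
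The two terms containing $M$ are negligible, because (5), (7) and (11) give
$$0\le\operatorname{tr}M\le\operatorname{tr}(\Pi\Gamma^2)=O_P\Bigl(\frac J{nb^2}+\frac1{nab}+\frac1a\Bigr),$$
$$0\le n\nu^\top M\nu\le\alpha\,n\nu^\top\Gamma\nu=O_P\Bigl(\frac1{ab}+\frac J{nb^2}\Bigr)+o_P\Bigl(\frac n{a^2}\Bigr).$$
Therefore
$$D^{\rm new}=n-\frac n\Delta-\frac nd-\frac2\lambda+\frac n{d^2}+\mathcal R .$$
Adding (13) completes the proof. ∎

### C.4 The Distance for an Arbitrary Renormalization

For the lower bound we only need the regime in which the signal does not dominate the noise. We also do not need to evaluate terms that depend on $G_n$ alone.

**Proposition 2.** *Suppose that $(1+b)\tau=O(1)$, and let $\beta>0$ be any function of $G_n$. There are functions $w>0$ and $\mu$ of $G_n$, the same under both hypotheses, such that*
$$D_n^\beta/w=\mu+\sigma\bigl(\xi+\tau J+o_P(1)\bigr).$$

*Proof.* By (1), the hypothesis implies $b=O(\sqrt a)$ and $(1+b)/b^2=O(\sigma)$. Consequently
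$$\frac1b=O(\sigma),\quad \frac J{b^2}=O_P(\sigma),\quad J=O_P(\sqrt a),\quad \frac1{nb}=O(a^{-3/2}),\quad \alpha=O_P\Bigl(\frac1a\Bigr). \tag{14}$$
We also use $n/a^2=o(\sigma)$ repeatedly. By (8) and (14), all of $R_{uv}$, $R'_{uv}$ and $R'_{ux}$ equal $(2+o_P(1))/d$.

Write $f=f_\beta$ and $w=f'(2/d)$. For every $\beta$ and all $0<t\le t'$,
$$1\le f'(t)/f'(t')\le(t'/t)^2. \tag{15}$$
This makes the estimates below uniform in $\beta$. Split $D_n^\beta=D^{\rm old}+D^{\rm new}$ as before.

*Step 1: pairs of old vertices.* Define
$$U=\frac1{nw}\sum_{u<v\le n}f'(R_{uv})(e_u-e_v)(e_u-e_v)^\top .$$
This matrix depends only on $G_n$. By (12) and (15), it differs from $I-\mathbf 1\mathbf 1^\top/n$ by $o_P(1)$ in norm.

By (5), $(1-\alpha)R_{uv}\le R'_{uv}\le R_{uv}$ and $R_{uv}-R'_{uv}=(1+O(\alpha))\|\Pi\Gamma(e_u-e_v)\|^2$. The mean value theorem and (15) now give
$$D^{\rm old}/w=(1+O_P(1/a))\;n\operatorname{tr}(\Pi\Gamma U\Gamma).$$
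With $K=\Gamma_0U\Gamma_0$, the decomposition in (4) yields
$$n\operatorname{tr}(\Pi\Gamma U\Gamma)=\frac{n\|\Pi\phi\|^2}{\lambda^2}\,\phi^\top U\phi+\frac{2n}\lambda\,\phi^\top U\Gamma_0\Pi\phi-n\Delta\,\nu^\top K\nu+n\sum_{u\in N}K_{uu}.$$
By (6) and (14), the first term is $J/b^2+o_P(\sigma)$. The second is
$$O_P\Bigl(\frac{\sqrt n}a\cdot\frac{\sqrt n\,\|\Pi\phi\|}\lambda\Bigr)=O_P\Bigl(\sqrt{\sigma n/a^2}\Bigr)=o_P(\sigma).$$
The third is $O_P(n/a^2)=o_P(\sigma)$.

For the fourth, (4) gives $K_{uu}=(1+\omega_u)/a^2$, where the $\omega_u$ depend only on $G_n$ and $\max_u|\omega_u|=o_P(1)$. Chebyshev's inequality given $G_n$, together with $J=O_P(\sqrt a)$, shows that
$$\sum_{u\in N}\omega_u=p\sum_{u\in C_1}\omega_u+o_P(\sqrt a).$$
The four terms add up to $O_P(n/a)$, so the factor $1+O_P(1/a)$ contributes only $o_P(\sigma)$. For a function $\mu_1$ of $G_n$, we obtain
$$D^{\rm old}/w=\mu_1+\frac n{a^2}(\Delta-a)+\frac J{b^2}+o_P(\sigma). \tag{16}$$

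*Step 2: pairs containing $x$.* The numbers
$$r_u=\frac1a+\frac{(\phi(u)-n^{-1/2})^2}\lambda+(\Gamma_0)_{uu}$$
depend only on $G_n$. By (4) and (14), they equal $(2+o_P(1))/d$. Lemma 3 and $\alpha=O_P(1/a)$ give $R'_{ux}-r_u=1/\Delta-1/a+E_u$, where
$$E_u=\frac{(\phi(u)-\phi^\top\nu)^2-(\phi(u)-n^{-1/2})^2}\lambda-2(\Gamma_0\nu)_u+\nu^\top\Gamma_0\nu+O_P(a^{-2}).$$
We have $|\phi^\top\nu-n^{-1/2}|=o_P(n^{-1/2})$ by (6). Also $\sum_u|\phi(u)|\le\sqrt n$ and $\|\Gamma_0\nu\|=O_P(a^{-3/2})$. Hence
$$\sum_u|E_u|=o_P(1/b)+O_P(\sqrt n\,a^{-3/2})+O_P(n/a^2)=o_P(\sigma).$$
Since $\Delta-a=O_P(\sqrt a)$, the mean value theorem and (15) give
$$\frac{D^{\rm new}}w=\sum_u\frac{1-f(R'_{ux})}w=\sum_u\frac{1-f(r_u)}w+\frac n{a^2}(\Delta-a)+o_P(\sigma).$$
Add (16), and note that $2na^{-2}(\Delta-a)+J/b^2=\sigma(\xi+\tau J+o_P(1))$. ∎

### C.5 From the Expansions to the Power

**Lemma 5.** *Let $t=t_n>0$ be deterministic, and let $W$ be a random element. Let $Y$ be a real random variable whose conditional law given $(W,J)$ is at Kolmogorov distance $o_P(1)$ from the standard normal law, under both hypotheses.*

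1. *If $(1+b)t\to\infty$, then $\pi_n(t)\to1$. If $(1+b)t=O(1)$, then $\limsup\pi_n(t)<1$. If $(1+b)t\to0$, then $\pi_n(t)\to\varepsilon$.*
2. *If $S=Y+tJ(1+o_P(1))+o_P(1)$ under $\mathbb P_1$, then $\mathbb P_1(S\ge z_\varepsilon)=\pi_n(t)+o(1)$.*
3. *Let $S=Y+tJ+o_P(1)$ under both hypotheses. Suppose that the $\mathbb P_1$-law of $(W,J)$ is within $o(1)$, in total variation, of the product of the $\mathbb P_0$-law of $W$ and the $\mathbb P_1$-law of $J$. Let $B(W)$ be a union of at most $\ell$ intervals. If the test $S\in B(W)$ has asymptotic level $\varepsilon$, then its power is at most $\pi_n(t)+o(1)$.*

*Proof.* Part 1 follows from the two tightness statements in Lemma 1.

Let $Y_0$ be a standard normal variable independent of $(W,J)$. We claim that, if $S=Y+tJ+o_P(1)$ under $\mathbb P_i$, then
$$\mathbb P_i\bigl(S\in B(W)\bigr)=\mathbb P_i\bigl(Y_0+tJ\in B(W)\bigr)+o(1). \tag{17}$$
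For fixed $\kappa>0$, the probability that $Y+tJ$ is within $\kappa$ of an endpoint of $B(W)$ is at most $4\ell\kappa+o(1)$. The $o_P(1)$ term can therefore be dropped. Replacing $Y$ by $Y_0$ then changes the conditional probability by at most $2\ell$ times the Kolmogorov distance. This proves (17).

For part 2, pass to a subsequence on which $(1+b)t$ is bounded or tends to infinity. In the first case $tJ=O_P(1)$, and (17) applies. In the second case both sides tend to one.

For part 3, (17) and the total variation hypothesis reduce the problem, at a cost of $o(1)$, to the following experiment. One observes $(W,Y_0+tJ)$, where $W$ is independent of $(Y_0,J)$ and has the same law under both hypotheses. When the second coordinate equals $y$, the likelihood ratio is
$$\mathbb E_1\exp\bigl(tJy-t^2J^2/2\bigr),$$
which increases with $y$. By the Neyman–Pearson lemma, a test of level $\varepsilon'=\varepsilon+o(1)$ has power at most $\mathbb E_1\Phi(tJ-z_{\varepsilon'})=\pi_n(t)+o(1)$. ∎

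*Proof of Theorem 1.* Lemmas 1 and 2 give $d-\lambda/2=a+O_P(1)$. Between this point and $\Delta$, the derivative $h'(t)=n/d^2+n/t^2$ equals $(2+o_P(1))n/a^2$. Since $n/a^2=o(\sigma)$ and $\zeta=O_P(1)$, Proposition 1 yields
$$D_n-h(d-\lambda/2)=\sigma\bigl(\xi+\tau J(1+o_P(1))+o_P(1)\bigr)+o_P(n^{-1/2}b^{-2}).$$
The last two terms on the right of (2) equal $\sigma(z_\varepsilon+o_P(1))$ and $(1/4+o_P(1))\,n^{-1/2}b^{-2}$.

Under $\mathbb P_0$, the second of these terms exceeds the error $o_P(n^{-1/2}b^{-2})$ w.h.p. Rejection then forces $\xi\ge z_\varepsilon+o_P(1)$, which gives the level.

Under $\mathbb P_1$ we have $n^{-1/2}b^{-2}\le n^{-1/2}\sigma\tau J$. Rejection is thus an event of the form $\xi+\tau J(1+o_P(1))+o_P(1)\ge z_\varepsilon$. Since $\xi$ is independent of $(G_n,J)$, Lemma 5(2) gives the power. ∎

*Proof of Theorem 2.* It suffices to treat subsequences on which $(1+b)\tau$ tends to infinity or is bounded. In the first case $\pi_n(\tau)\to1$, and there is nothing to prove.

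In the second case, take $S=(D_n^\beta/w-\mu)/\sigma$ from Proposition 2. This is an increasing affine function of $D_n^\beta$ with coefficients determined by $G_n$. An interval test therefore has the form $S\in B'(G_n)$, with at most $\ell$ intervals. Apply Lemma 5(3) with $W=G_n$, $Y=\xi$ and $t=\tau$. ∎

*Proof of Corollary 1.* By (1),
$$(1+b)\tau\ \asymp\ \frac1{\sqrt a}+\frac b{\sqrt a}+\frac{a^{3/2}}{nb^2}+\frac{a^{3/2}}{nb}\ \asymp\ \frac1{\sqrt a}+\frac q{q_+}+\Bigl(\frac{(p/n)^{3/4}}q\Bigr)^2+\frac{p^{3/2}n^{-1/2}}q .$$
This quantity tends to infinity, stays bounded, or tends to zero exactly when $\theta_n$ does. Apply Lemma 5(1) and Theorems 1 and 2. ∎

*Proof of Corollary 2.* The hypotheses give $b\ll a^{3/4}n^{-1/2}$, so $b\to0$ and $\sigma=o(b^{-2})$. Then $J=O_P(1)$, $d=a+O_P(1)$, and
$$h(\Delta)=h(d)+O_P(\sigma)=n-n/a+o_P(b^{-2}).$$
Proposition 1 gives $D_n-n=-n/a+(J+o_P(1))/b^2$. Multiply by $16m^2/n^4=p^2(1+O_P(1/a))$, and use $n/a^2=o(b^{-2})$. ∎

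*Proof of Theorem 3.* Put
$$S=\frac{d^2}{2n}\bigl(D_n-h(\Delta)\bigr)-\frac12 .$$
Since $p\to0$ and $\tau^*=a^2/(2nb^2)$, Proposition 1 and Lemma 1(3) give
$$S=-\zeta_1+\tau^*J(1+o_P(1))+o_P(1+n^{-1/2}\tau^*). \tag{18}$$
We use Lemma 5 with $W=(G_n,\Delta)$ and $Y=-\zeta_1$. Its hypothesis holds because $(W,J)$ and $(G_n,X,J)$ determine each other.

The test (3) rejects when $S\ge z_\varepsilon+(1/4+o_P(1))\,n^{-1/2}\tau^*$. Under $\mathbb P_0$ this forces $-\zeta_1\ge z_\varepsilon+o_P(1)$ w.h.p., which gives the level. Under $\mathbb P_1$ we have $n^{-1/2}\tau^*=o(\tau^*J)$, and Lemma 5(2) gives the power.

For the lower bound we may again assume $(1+b)\tau^*=O(1)$. Then (18) reads $S=-\zeta_1+\tau^*J+o_P(1)$. Every test under consideration has the form $S\in B'(W)$, with at most $\ell$ intervals.

It remains to check the total variation hypothesis. The binomial law is unimodal, so the total variation distance between $X$ and $X+1$ is $\max_j\mathbb P(X=j)=O(a^{-1/2})$. Under $\mathbb P_1$, the laws of $(G_n,X+J,J)$ and $(G_n,X,J)$ are therefore at distance $O((1+b)/\sqrt a)$. This tends to zero because $q\ll q_+$. The second of these laws is the required product, so Lemma 5(3) applies.

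Finally,
$$(1+b)\tau^*=\frac{p^2}{2nq^2}+\frac{p^2}{4q}$$
tends to infinity if $q\ll q_*$, and to zero if $q\gg q_*$. Lemma 5(1) gives the remaining assertions. ∎
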